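\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\xc}{\mathsf{xc}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\Vol}{\mathsf{Vol}}
\newcommand{\dH}{\mathsf d_{\mathsf H}}
\newcommand{\diff}{\,\mathrm d}

\title{Extension Complexity of Random Polytopes:\\ The Square-Root Law Holds in the Plane\\ and Fails in Dimension 14}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the extension complexity of a convex hull, i.e., the number of linear inequalities needed to describe it when auxiliary variables are allowed. We prove that every convex polygon with $N$ vertices has extension complexity at most $800\sqrt N$. The best previous bound was $O(N^{2/3})$. By a known lower bound, $\sqrt N$ is almost surely the exact order for the convex hull of i.i.d.\ points drawn from any planar density. Kwan, Sauermann and Zhao conjectured a square-root bound in every fixed dimension, and we disprove this conjecture. For an explicit distribution carried by a four-dimensional manifold in $\R^{14}$, the convex hull of $n$ random points has extension complexity at least $cn^{3/5}/(\ln n)^3$ with high probability, and every exponent below $1$ is exceeded in a suitable fixed dimension. These lower bounds hold for all polytopes within Hausdorff distance $n^{-2}$ of the convex hull. Finally, for each $\gamma<1$, we construct a distribution, in a dimension depending on $\gamma$, for which the known Hausdorff rate of the random polytope cannot be achieved with fewer than $n^\gamma$ inequalities when $n$ is large.
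\end{abstract}

\section{Introduction}

The convex hull of $n$ independent and identically distributed (i.i.d.) points is the basic model of a random polytope, and the natural estimator of a convex support. Since R\'enyi and Sulanke \cite{RS}, its complexity has mostly been measured by counting its faces (see \cite{Barany}). Brunel \cite{Brunel} bounded its Hausdorff error for general distributions, under an assumption on the mass of caps. He also considered whether a simpler polyhedron can be as accurate, and showed that it is enough to keep the supporting halfspaces of the hull in a suitable number of random directions. This raises a more general question: for an arbitrary distribution, how short can a linear description of the random polytope, or of an equally accurate polytope, be?

Counting facets does not answer this question, because a polytope can be the projection of a much simpler one. The relevant quantity is the extension complexity, which is the smallest number of facets of a polytope that projects onto the given one \cite{Yannakakis}. It is at most the number of vertices and it can be far smaller: for the regular $N$-gon, it is $O(\ln N)$ \cite{BN,FRT}. On the other hand, Fiorini, Rothvo\ss{} and Tiwary \cite{FRT} proved that it is at least $\sqrt{2N}$ for a generic $N$-gon, and Padrol \cite{Padrol} proved lower bounds of the same order in higher dimensions.

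Upper bounds have been harder to obtain. For arbitrary $N$-gons, the bound $(6N+6)/7$ of \cite{Shitov1,PP} was improved by Shitov to $o(N)$ and then to $O(N^{2/3})$ \cite{Shitov2}. Kwan, Sauermann and Zhao \cite{KSZ} reached the order $\sqrt N$ for polygons inscribed in a circle and, in any fixed dimension, for convex hulls of uniform points in a ball or on a sphere. They put forward the conjecture that in fixed dimension, every polytope with $N$ vertices has extension complexity $O(\sqrt N)$. We refer to this statement as the square-root law. They also constructed polytopes with at most $N$ vertices and extension complexity $N^{1-o(1)}$, in a dimension $N^{o(1)}$ that grows with $N$. To our knowledge, the square-root law has not been proved or disproved in any fixed dimension $d\geq2$. We prove it for $d=2$ and, using random polytopes, we disprove it for all $d\geq 14$.

\section{Notation, outline and contributions}

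We write $\conv$ for the convex hull, $\Vol$ for the Lebesgue measure, $\rho$ for the Euclidean distance, $\dH$ for the Hausdorff distance and $B_d(0,t)$ for the closed centered ball of radius $t$ in $\R^d$. The cardinality of a finite set $V$ is $|V|$. A dyadic number is a number $2^{-j}$ with $j\in\{0,1,2,\ldots\}$. The Fourier transform is $\hat g(\omega)=\int g(x)e^{-2\pi\mathrm i\langle\omega,x\rangle}\diff x$.

Given a probability measure $\mu$ on $\R^d$, we let $X_1,\ldots,X_n$ be i.i.d.\ with distribution $\mu$ and we set $\hat K_n=\conv(X_1,\ldots,X_n)$. For a convex body $K$ and a unit vector $u$, the cap of width $\varepsilon$ is
$$C_K(u,\varepsilon)=\Big\{x\in K:\langle u,x\rangle\geq\max_{y\in K}\langle u,y\rangle-\varepsilon\Big\}.$$

The extension complexity $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that has $P$ as an affine image. It does not increase under affine maps, and it increases by at most one when $P$ is intersected with a halfspace.

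For a finite set $V\subset\R^d$, let $r(V)$ be the least $r$ for which there are functions $g_1,\ldots,g_r:V\to[0,\infty)$, called \emph{generators}, with the following property: every affine function that is nonnegative on $V$ coincides on $V$ with a nonnegative linear combination of $g_1,\ldots,g_r$. Yannakakis' factorization theorem \cite{Yannakakis} (see also \cite[Theorem 2.3]{KSZ}) states that
\begin{equation}\label{eq:Yan}
\xc(\conv V)=r(V)\qquad\text{if }|V|\geq2.
\end{equation}
It is usually formulated for the vertices and the facet inequalities. The form \eqref{eq:Yan} follows by taking convex combinations of the former and nonnegative combinations of the latter. Using indicators of points, or extending generators by zero, we see that for disjoint $V$ and $W$,
\begin{equation}\label{eq:subadd}
r(V)\leq|V|,\qquad r(V\cup W)\leq r(V)+r(W).
\end{equation}

In Section \ref{Sec:Plane}, we prove the square-root law for all polygons, and we deduce the order of $\xc(\hat K_n)$ for all planar densities. In Section \ref{Sec:High}, we exhibit, for each $p\geq3$, a singular distribution in a fixed dimension for which $\xc(\hat K_n)$ is at least $n^{p/(p+2)}$, up to a logarithmic factor and with high probability. The case $p=3$ lives in $\R^{14}$. In Section \ref{Sec:Stat}, we show that for certain discrete distributions, no polytope that achieves the Hausdorff rate of \cite{Brunel} has a description much shorter than the sample. We do not decide whether the square-root law holds for $3\leq d\leq13$.

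\section{Behavior of the random polytope in the plane}\label{Sec:Plane}

\subsection{A bound for all polygons}

\begin{theorem}\label{Thm:Plane}
Every convex polygon $P$ with $N$ vertices satisfies $\xc(P)\leq800\sqrt N$.
\end{theorem}

We have not optimized the constant. The architecture of the proof is the one used in \cite{KSZ} for polygons inscribed in a circle, which builds on \cite{Shitov2}. The vertices are divided into about $\sqrt N$ blocks, and one generator serves one vertex in each block. Such a generator exists if certain inequalities between products of slacks hold. For a general polygon, these inequalities can fail. Our contribution is to reduce them to two cyclic families (Lemmas \ref{Lem:Cross} and \ref{Lem:Weights}) and to show that both families hold on a fixed proportion of the blocks (Lemma \ref{Lem:Select}). The idea of treating a large subset of the vertices and iterating is also used in \cite{Shitov2}.

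Let $f:\R\to\R$ be strictly convex and fix a subgradient $f'(s)$ at each point $s$. The height of the graph at $t$ above the tangent at $s$ is
$$D(s,t)=f(t)-f(s)-f'(s)(t-s)=\int_s^t\big(f'(v)-f'(s)\big)\diff v.$$
It is positive for $s\neq t$, and it increases when either argument moves away from the other. Moreover, for every $u$ between $s$ and $t$,
\begin{equation}\label{eq:rect}
|f'(u)-f'(s)|\,|t-u|\;\leq\; D(s,t)\;\leq\;|f'(t)-f'(s)|\,|t-s|.
\end{equation}
Given four distinct numbers $s,t,s',t'$, we say that the pairs $(s,t)$ and $(s',t')$ \emph{cross} if exactly one of $s',t'$ lies between $s$ and $t$.

\begin{lemma}\label{Lem:Cross}
If $(s,t)$ and $(s',t')$ cross, then $D(s,t)D(s',t')>D(s,t')D(s',t)$.
\end{lemma}

\begin{proof}
By symmetry, assume that $s<s'$. Set $R(v)=D(s,v)/D(s',v)$. We must show that $R(t)>R(t')$. On $(s,s')$, the function $R$ is strictly increasing. For $v>s'$,
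$$R(v)=1+\frac{D(s,s')+(f'(s')-f'(s))(v-s')}{D(s',v)}.$$
Both $D(s',v)$ and $D(s',v)/(v-s')$ increase with $v$, so $R$ is strictly decreasing and larger than $1$ on $(s',\infty)$. The same argument applied to $1/R$ shows that $R$ is strictly decreasing and smaller than $1$ on $(-\infty,s)$. The crossing configurations are
$$s<s'<t<t',\qquad t'<s<s'<t,\qquad t<t'<s<s',\qquad s<t'<t<s',$$
and $R(t)>R(t')$ in each of them.
\end{proof}

In the sequel, intervals are compact and have positive length, and $I<J$ means that $I$ lies strictly to the left of $J$. We call a family of disjoint intervals \emph{right-stable} if, for all $m\geq2$, all members $I_1<\cdots<I_m$ and all points $t_i<s_i$ in $I_i$,
\begin{equation}\label{eq:right}
\prod_{i=1}^mD(s_i,t_i)\leq D(s_m,t_1)\prod_{i=1}^{m-1}D(s_i,t_{i+1}).
\end{equation}
We call it \emph{left-stable} if, for all such members and all points $s_i<t_i$ in $I_i$,
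\begin{equation}\label{eq:left}
\prod_{i=1}^mD(s_i,t_i)\leq D(s_1,t_m)\prod_{i=2}^{m}D(s_i,t_{i-1}).
\end{equation}
Both properties are inherited by subfamilies.

\begin{lemma}\label{Lem:Select}
Every family of $51k$ disjoint intervals contains a right-stable subfamily of size $k$. Every family of $51^2k$ disjoint intervals contains a subfamily of size $k$ that is both right-stable and left-stable.
\end{lemma}

\begin{proof}
The reflection $t\mapsto-t$ exchanges the two properties, so the second statement follows by applying the first one twice.

For $I=[a,b]$, let $\lambda(I)=b-a$ and $\sigma(I)=f'(b)-f'(a)$. By \eqref{eq:rect},
\begin{equation}\label{eq:nearfar}
\begin{aligned}
D(s,t)&\leq\sigma(I)\lambda(I)&&\text{if } s,t\in I,\\
D(s,t)&\geq\sigma(J)\lambda(J')&&\text{if } s<t \text{ and } J<J'\text{ are contained in }[s,t].
\end{aligned}
\end{equation}
Divide the family into $3k$ windows of $17$ consecutive intervals. We say that an interval $I$ has type A, B or C if its window contains two intervals $J,J'$ such that, respectively,
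\begin{itemize}
\item[(A)] $I<J<J'$ and $\sigma(J)\lambda(J')\geq\sigma(I)\lambda(I)$;
\item[(B)] $J<J'<I$ and $\sigma(J)\lambda(J')\geq\sigma(I)\lambda(I)$;
\item[(C)] $J'<I<J$, $\lambda(J')\geq\lambda(I)$ and $\sigma(J)\geq\sigma(I)$.
\end{itemize}

We first show that every window contains an interval of one of these types. By the Erd\H os--Szekeres theorem \cite{ES}, any sequence of $(j-1)^2+1$ real numbers has a weakly monotone subsequence of length $j$. Applying this to $\lambda$ with $j=5$ and then to $\sigma$ with $j=3$, we find $J_1<J_2<J_3$ in the window such that $\lambda_i=\lambda(J_i)$ and $\sigma_i=\sigma(J_i)$ are both monotone in $i$. If both are nondecreasing, $J_1$ has type A. If both are nonincreasing, $J_3$ has type B. If $\lambda_i$ is nonincreasing and $\sigma_i$ is nondecreasing, $J_2$ has type C. In the remaining case, $\lambda_2\geq\lambda_1$ and $\sigma_2\geq\sigma_3$, so
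$$(\sigma_2\lambda_3)(\sigma_1\lambda_2)\geq(\sigma_1\lambda_1)(\sigma_3\lambda_3).$$
Hence $\sigma_2\lambda_3\geq\sigma_1\lambda_1$ or $\sigma_1\lambda_2\geq\sigma_3\lambda_3$, i.e., $J_1$ has type A or $J_3$ has type B.

We can therefore select $k$ intervals of the same type in distinct windows. Let $I_1<\cdots<I_m$ be selected intervals and let $t_i<s_i$ be in $I_i$. We check \eqref{eq:right} for each type.

\emph{Type A.} By \eqref{eq:nearfar}, $D(s_i,t_i)\leq D(s_i,t_{i+1})$ for $i<m$. Also, $D(s_m,t_m)\leq D(s_m,t_1)$, since $t_1<t_m<s_m$. The product of these inequalities is \eqref{eq:right}.

\emph{Type B.} By \eqref{eq:nearfar}, $D(s_i,t_i)\leq D(s_{i-1},t_i)$ for $i>1$. Also, $D(s_1,t_1)\leq D(s_m,t_1)$, since $t_1<s_1<s_m$. Again, the product is \eqref{eq:right}.

\emph{Type C.} Let $x_i=s_i-t_i$ and $y_i=f'(s_i)-f'(t_i)$, so that $D(s_i,t_i)\leq x_iy_i$. For $i<m$, apply \eqref{eq:nearfar} to the interval $J$ associated with $I_i$ and the interval $J'$ associated with $I_{i+1}$. They lie between $I_i$ and $I_{i+1}$, in this order, so
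$$D(s_i,t_{i+1})\geq\sigma(I_i)\lambda(I_{i+1})\geq y_ix_{i+1}.$$
Finally, \eqref{eq:rect} with $u=s_1$ gives $D(s_m,t_1)\geq(f'(s_m)-f'(s_1))(s_1-t_1)\geq y_mx_1$. Hence the right-hand side of \eqref{eq:right} is at least $\prod_ix_iy_i$.
\end{proof}

\begin{lemma}\label{Lem:Weights}
Let $I_1<\cdots<I_k$ be a family that is both right-stable and left-stable, and let $t_a$ be an interior point of $I_a$ for each $a$. There are $w_1,\ldots,w_k>0$ such that, for all $a,b$ and both endpoints $s$ of $I_a$,
$$D(s,t_b)\geq\frac{w_b}{w_a}\,D(s,t_a).$$
\end{lemma}

\begin{proof}
Choose any endpoint $s_a$ of each $I_a$. We claim that the identity minimizes $\prod_aD(s_a,t_{\pi(a)})$ over all permutations $\pi$.

Let $\pi$ be a minimizer. No two pairs $(s_a,t_{\pi(a)})$ cross, since otherwise exchanging their second entries would decrease the product, by Lemma \ref{Lem:Cross}. Consider a cycle of $\pi$ of length $m\geq2$, and place the $2m$ points $s_a,t_a$ of its intervals around a circle in increasing order. Each of the $m$ intervals contributes a left point and a right point, and the pairs of the cycle form a noncrossing perfect matching of these points. Each pair has an even number of points on either side, so it joins the right point of some interval $I$ to the left point of another interval $I'$. The points of the intervals that come strictly after $I$ and strictly before $I'$, in the circular order, are matched among themselves. Since we consider a single cycle, there are no such intervals. Thus the right point of each interval is matched with the left point of the next one.

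Every pair joins some $s_a$ to some $t_b$. It follows that either $t_a<s_a$ in all $m$ intervals, or $s_a<t_a$ in all of them. The contribution of the cycle to the product is then the right-hand side of \eqref{eq:right} or of \eqref{eq:left}, respectively. Replacing each cycle with fixed points does not increase the product, which proves the claim.

Now give the arc $(a,b)$ of the complete directed graph on $\{1,\ldots,k\}$ the cost
$$c(a,b)=\min_{s\in\partial I_a}\ln\frac{D(s,t_b)}{D(s,t_a)}.$$
By the claim, applied to endpoints that achieve these minima, every directed cycle has nonnegative cost. We may therefore define $\ln w_b$ as the least cost of a walk from $1$ to $b$. Then $\ln w_b\leq\ln w_a+c(a,b)$, which is the desired inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Plane}]
Let $V$ be the vertex set of $P$. We prove that $r(V)\leq800\sqrt N$ by induction on $N$. For $N\leq800^2$, this follows from \eqref{eq:subadd}. Let $N>800^2$ and set $k=\lfloor\sqrt{N/5202}\rfloor$. Then $k\geq11$, so $k\geq\frac{11}{12}\sqrt{N/5202}\geq\sqrt N/80$. It is enough to find $W\subset V$ with
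\begin{equation}\label{eq:W}
|W|=k^2\quad\text{and}\quad r(W)\leq5k.
\end{equation}
Indeed, \eqref{eq:subadd} and the induction hypothesis then give
$$r(V)\leq5k+800\sqrt{N-k^2}\leq800\sqrt N+5k-\frac{400k^2}{\sqrt N}\leq800\sqrt N.$$

Choose coordinates $(t,y)$ in which the vertices have distinct abscissas and at least $N/2\geq51^2k^2$ of them, say $(t_j,y_j)$, lie on the lower boundary of $P$. These points lie on the graph of a strictly convex function $f$: for small $\delta>0$, add $\delta t^2$ to the piecewise affine interpolant of the points $(t_j,y_j-\delta t_j^2)$. Take $51^2k$ disjoint intervals, each containing exactly $k$ of the $t_j$'s, all in its interior. By Lemma \ref{Lem:Select}, some $k$ of them, say $I_1<\cdots<I_k$, form a right-stable and left-stable family. Let $v_{a,1},\ldots,v_{a,k}$ be the lower vertices with abscissa in $I_a$, which we call block $a$, and let $W$ be the union of the $k$ blocks.

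For each $i$, apply Lemma \ref{Lem:Weights} to the abscissas of $v_{1,i},\ldots,v_{k,i}$, and denote the resulting weights by $w_{1,i},\ldots,w_{k,i}$. Define $h_i:W\to[0,\infty)$ by $h_i(v_{b,j})=w_{b,i}\one_{j=i}$. For an affine function $\ell$ and a block $a$, define a function on $W$, which depends linearly on $\ell$, by
\begin{equation}\label{eq:Ta}
T_a\ell=\ell-\sum_{i=1}^k\frac{\ell(v_{a,i})}{w_{a,i}}\,h_i,\qquad\text{i.e.,}\qquad (T_a\ell)(v_{b,i})=\ell(v_{b,i})-\frac{w_{b,i}}{w_{a,i}}\,\ell(v_{a,i}).
\end{equation}

Fix $a$ and write $I_a=[s_1,s_2]$. Let $g_1$ and $g_2$ be the tangents to $f$ at $s_1$ and $s_2$, and let $g_0$ be the affine function that agrees with $f$ at both points. Set $\ell_{a,j}(t,y)=y-g_j(t)$ for $j=0,1,2$. The three functions $T_a\ell_{a,j}$ are nonnegative on $W$. For $j=1,2$, this is Lemma \ref{Lem:Weights}, because $\ell_{a,j}(t,f(t))=D(s_j,t)$. For $j=0$, the function $T_a\ell_{a,0}$ vanishes on block $a$, and it is positive on the other blocks because $\ell_{a,0}$ is positive there and negative on block $a$.

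Now consider an edge of $\conv W$ that joins two consecutive vertices of block $a$. Its inequality is $\ell\geq0$, where $\ell(t,y)=y-g(t)$ and $g$ is the secant of $f$ through these vertices. The functions $g_0,g_1,g_2$ are affinely independent, so $g=\theta_0g_0+\theta_1g_1+\theta_2g_2$ with $\theta_0+\theta_1+\theta_2=1$. We show that these coefficients are nonnegative. First,
$$\theta_2D(s_2,s_1)=f(s_1)-g(s_1)\geq0,\qquad\theta_1D(s_1,s_2)=f(s_2)-g(s_2)\geq0.$$
Next, let $t^*$ be the point where $g_1=g_2$. The line $g$ passes through a point above both tangents and its slope lies between theirs, so $g(t^*)\geq g_1(t^*)$. Since $g(t^*)-g_1(t^*)=\theta_0(g_0(t^*)-g_1(t^*))$ and $g_0(t^*)>g_1(t^*)$, we get $\theta_0\geq0$. By \eqref{eq:Ta}, we have on $W$
$$\ell=\sum_{j=0}^2\theta_j\,T_a\ell_{a,j}+\sum_{i=1}^k\frac{\ell(v_{a,i})}{w_{a,i}}\,h_i,$$
with nonnegative coefficients.

Thus the $k$ functions $h_i$ and the $3k$ functions $T_a\ell_{a,j}$ generate the inequalities of $k(k-1)$ of the $k^2$ edges of $\conv W$. Add the $k$ remaining edge inequalities as generators. Every affine function that is nonnegative on a polygon is a nonnegative combination of its edge inequalities, so \eqref{eq:W} follows.
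\end{proof}

\subsection{Rate-optimality}

The order in Theorem \ref{Thm:Plane} is attained by the random polygon, whatever the density of the points.

\begin{corollary}\label{Cor:Plane}
Let $\mu$ have a density on $\R^2$, let $n\geq3$ and let $N_n$ be the number of vertices of $\hat K_n$. Almost surely,
$$\sqrt{2N_n}\leq\xc(\hat K_n)\leq800\sqrt{N_n}.$$
\end{corollary}

\begin{proof}
Almost surely, the coordinates of $X_1,\ldots,X_n$ are algebraically independent over $\mathbb Q$. By \cite{FRT}, an $N$-gon whose vertices have algebraically independent coordinates has extension complexity at least $\sqrt{2N}$. The upper bound is Theorem \ref{Thm:Plane}.
\end{proof}

The upper bound does not require a density. In particular, $\xc(\hat K_n)\leq800\sqrt n$ for every planar distribution.

\section{Failure of the square-root law in higher dimension}\label{Sec:High}

Fix an integer $p\geq3$, and set
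$$q=\lceil p/4\rceil,\qquad d=\binom{p+1+2q}{2q}-1.$$
Let $\Phi:[0,1]^{p+1}\to[0,1]^d$ be the map whose coordinates are all the monomials of degrees $1,\ldots,2q$. Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ uniform in $[0,1]^{p+1}$, and let $X_i=\Phi(\xi_i)$. For $p=3$, the map $\Phi$ lists the $14$ monomials of degree one or two in four variables. In this section, $c,C,C_0,C_1,\ldots$ are positive constants that depend on $p$ only, and $C$ may change from line to line.

\begin{theorem}\label{Thm:High}
For all large enough $n$, the following holds with probability at least $1-1/n$. Every polytope $Q\subset\R^d$ with $\dH(Q,\hat K_n)\leq n^{-2}$, and in particular $\hat K_n$ itself, satisfies
$$\xc(Q)\geq\frac{c\,n^{p/(p+2)}}{(\ln n)^3}.$$
\end{theorem}

Let $Y=[-1,p+2]\times[0,1]^p$. For $\xi=(s,x)\in\R\times\R^p$, $y=(t,u)\in Y$ and $\delta>0$, set
$$z(\xi,y)=s+\langle x,u\rangle-t,\qquad S(\xi,\delta)=\{y\in Y:|z(\xi,y)|\leq\delta\}.$$
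If $\xi\in[0,1]^{p+1}$ and $\delta\leq1$, integrating first in $t$ gives
\begin{equation}\label{eq:slab}
\Vol(S(\xi,\delta))=2\delta,\qquad\int_{S(\xi,\delta)}z(\xi,y)^{2q}\diff y=\frac{2\delta^{2q+1}}{2q+1}.
\end{equation}
For each $y$, there is an affine function $\ell_y$ on $\R^d$ such that $\ell_y(\Phi(\xi))=z(\xi,y)^{2q}$. It is nonnegative on $\hat K_n$. We will show that a single generator accounts for very little of these functions on the slabs $S(\xi_i,\eta)$, where
$$\eta=n^{-2/(p+2)},\qquad\text{so that}\qquad\eta^{1+p/2}=1/n.$$

Even powers of bilinear forms as slacks, and the reduction from generators to combinatorial rectangles, are standard in this subject \cite{Yannakakis,FMPTW,Rothvoss,KSZ}. The new step is the rectangle estimate of Lemma \ref{Lem:Rect}, whose proof combines two known ideas. One is the comparison of incidences with slabs of two widths by an $L^2$ estimate, as in Roth's work on Heilbronn's problem \cite{Roth}. The other is the greedy encoding of independent sets due to Kleitman and Winston \cite{KW}. We start with the $L^2$ estimate, which is a form of the classical smoothing property of the Radon transform.

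\begin{lemma}\label{Lem:Radon}
There is $C_0\geq1$ with the following property. Let $\kappa\in(0,1]$, $H=C_0\kappa^{1-2q}$ and $\tau>0$. For every Borel set $B\subseteq Y$, the set
$$E(B)=\Big\{\xi\in[0,1]^{p+1}:\ \Vol(B\cap S(\xi,\eta))\geq\tau,\ \ \Vol(B\cap S(\xi,\kappa\eta))\leq\frac{\tau}{2H}\Big\}$$
has volume at most $CH/(n\tau)$.
\end{lemma}

\begin{proof}
Let $e_0,\ldots,e_{2q-1}$ be the polynomials of degree less than $2q$ such that $\int_{-1}^1e_j(t)t^l\diff t=\one_{j=l}$ for $0\leq j,l<2q$. Define
$$\psi(t)=\one_{|t|\leq1}-\one_{|t|\leq\kappa}\sum_{j\in\{0,2,\ldots,2q-2\}}\frac{2}{j+1}\,\kappa^{-1-j}e_j(t/\kappa).$$
The moments of $\psi$ of orders $0,\ldots,2q-1$ vanish. For $C_0$ large enough, the sum is at most $H$ in absolute value on $[-\kappa,\kappa]$. Hence $|\psi|\leq2H$ and
\begin{equation}\label{eq:psi}
\psi(t)\geq\one_{|t|\leq1}-H\one_{|t|\leq\kappa}.
\end{equation}
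By Taylor's formula and since $p/2\leq2q$,
$$|\hat\psi(\omega)|\leq CH\min(1,|\omega|^{2q})\leq CH|\omega|^{p/2}.$$

For $\xi=(s,x)\in\R^{p+1}$, let $G(\xi)=\int_B\psi(z(\xi,y)/\eta)\diff y$. For fixed $x$, the Fourier transform of $G$ in the variable $s$ is $\eta\,\hat\psi(\eta\omega)\,\widehat{\one_B}(\omega,-\omega x)$. Plancherel's theorem and the change of variables $v=-\omega x$ give
$$\int_{\R^{p+1}}G^2=\int_\R\int_{\R^p}\frac{\eta^2|\hat\psi(\eta\omega)|^2}{|\omega|^{p}}\,|\widehat{\one_B}(\omega,v)|^2\diff v\diff\omega\leq CH^2\eta^{p+2}\,\Vol(B)\leq\frac{CH^2}{n^2}.$$
By the Cauchy--Schwarz inequality, $\int_{[0,1]^{p+1}}|G|\leq CH/n$. By \eqref{eq:psi}, $G\geq\tau/2$ on $E(B)$, and Markov's inequality concludes the proof.
\end{proof}

For $A\subseteq\{1,\ldots,n\}$ and $\kappa\in(0,1]$, define
$$B_\kappa(A)=Y\setminus\bigcup_{i\in A}S(\xi_i,\kappa\eta).$$
The sum in the next lemma is trivially at most $2n\eta=2n^{p/(p+2)}$. For fixed $\kappa$, the lemma bounds it by a power of $\ln n$, simultaneously for all subsets of the sample.

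\begin{lemma}\label{Lem:Rect}
For all large enough $n$, the following holds with probability at least $1-1/n$. For all dyadic $\kappa\geq1/(2n)$ and all $A\subseteq\{1,\ldots,n\}$,
$$\sum_{i\in A}\Vol\big(B_\kappa(A)\cap S(\xi_i,\eta)\big)\leq C\kappa^{1-2q}(\ln n)^2.$$
\end{lemma}

\begin{proof}
Fix dyadic numbers $\kappa,\tau\geq1/(2n)$. Let $H$ and $E(\cdot)$ be as in Lemma \ref{Lem:Radon}, and set $M=2H\Vol(Y)/\tau\geq1$. For $J\subseteq\{1,\ldots,n\}$, let $Z_J$ be the number of indices $i\notin J$ such that $\xi_i\in E(B_\kappa(J))$. Conditionally on $(\xi_i)_{i\in J}$, the variable $Z_J$ is binomial, with mean at most $CM$ by Lemma \ref{Lem:Radon}. Hence $\E[e^{Z_J}]\leq e^{2CM}$. There are at most $(n+1)^M$ sets $J$ with $|J|\leq M$. Therefore, for $C_1$ large enough,
$$\PP\Big[\max_{|J|\leq M}Z_J>C_1M\ln n\Big]\leq(n+1)^Me^{2CM}n^{-C_1M}\leq n^{-2}.$$
There are $O((\ln n)^2)$ pairs $(\kappa,\tau)$. So for large $n$, with probability at least $1-1/n$,
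\begin{equation}\label{eq:event}
\max_{|J|\leq M}Z_J\leq C_1M\ln n\qquad\text{for all these pairs.}
\end{equation}

Assume that \eqref{eq:event} holds, and fix $A$, $\kappa$ and $\tau$. Start from $J=\emptyset$. As long as some $i\in A$ satisfies
$$\Vol\big(B_\kappa(J)\cap S(\xi_i,\kappa\eta)\big)>\frac{\tau}{2H},$$
add one such $i$ to $J$. Each step removes a volume larger than $\tau/(2H)$ from $B_\kappa(J)$, so the procedure stops with $|J|\leq M$.

Write $m_i=\Vol(B_\kappa(A)\cap S(\xi_i,\eta))$. Since $J\subseteq A$, we have $B_\kappa(J)\supseteq B_\kappa(A)$. Together with the stopping rule, this shows that $\xi_i\in E(B_\kappa(J))$ for every $i\in A$ with $m_i\geq\tau$. Consequently,
$$\big|\{i\in A:m_i\geq\tau\}\big|\leq|J|+Z_J\leq\frac{CH\ln n}{\tau}.$$
The indices with $\tau\leq m_i<2\tau$ thus contribute at most $CH\ln n$ to $\sum_{i\in A}m_i$. The indices with $m_i<1/n$ contribute at most $1$, and $m_i\leq2\eta\leq1$ for all $i$. Summing over the $O(\ln n)$ values of $\tau$ proves the lemma.
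\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:High}]
Assume that the conclusion of Lemma \ref{Lem:Rect} holds, and write $z_i(y)=z(\xi_i,y)$. Let $C_2\geq1$ bound the Lipschitz constants of the functions $\ell_y$, $y\in Y$, and set $\varepsilon=2C_2n^{-2}$. Since $4q\leq p+3$, we have $\varepsilon n\eta^{1-2q}\leq2C_2n^{-1/(p+2)}$. Hence, for large $n$,
\begin{equation}\label{eq:eps}
\varepsilon\leq\varepsilon n\eta\leq\eta^{2q}.
\end{equation}

Let $\dH(Q,\hat K_n)\leq n^{-2}$ and choose $X_i'\in Q$ within distance $n^{-2}$ of $X_i$. For each $y\in Y$, the function $\ell_y+\varepsilon/2$ is nonnegative on $Q$, and its value at $X_i'$ lies between $z_i(y)^{2q}$ and $z_i(y)^{2q}+\varepsilon$. Apply \eqref{eq:Yan} to the set formed by the vertices of $Q$ and the points $X_i'$. We obtain $r\leq\max(1,\xc(Q))$ and nonnegative numbers $a_l(i)$, $b_l(y)$ such that
\begin{equation}\label{eq:fact}
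z_i(y)^{2q}\leq\sum_{l=1}^ra_l(i)b_l(y)\qquad\text{and}\qquad a_l(i)b_l(y)\leq z_i(y)^{2q}+\varepsilon
\end{equation}
for all $i$, $y$ and $l$. After discarding zero terms and rescaling, $\max_ia_l(i)=1$ for each $l$. We may also increase $b_l(y)$ to the minimum of $(z_i(y)^{2q}+\varepsilon)/a_l(i)$ over the indices $i$ with $a_l(i)>0$. This preserves \eqref{eq:fact}, and it makes $b_l$ continuous and bounded by $C_3=(p+2)^{2q}+1$.

We claim that each term $(a,b)=(a_l,b_l)$ satisfies
\begin{equation}\label{eq:oneterm}
\sum_{i=1}^n\int_{S(\xi_i,\eta)}a(i)b(y)\diff y\leq C\eta^{2q}(\ln n)^3.
\end{equation}
By \eqref{eq:slab} and \eqref{eq:eps}, the pairs $(i,y)$ with $a(i)b(y)\leq4\varepsilon$ contribute at most $8\varepsilon n\eta\leq8\eta^{2q}$. Consider a pair with $y\in S(\xi_i,\eta)$ and $a(i)b(y)>4\varepsilon$. Then $a(i)>4\varepsilon/C_3$, so $i$ belongs to one of the sets
$$A_h=\{j:2^{-h-1}<a(j)\leq2^{-h}\},\qquad h=0,1,\ldots,\lfloor C\ln n\rfloor.$$
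By \eqref{eq:eps} and \eqref{eq:fact}, $a(i)b(y)\leq2\eta^{2q}$. So there is a dyadic $\kappa$ such that
\begin{equation}\label{eq:kappa}
4(\kappa\eta)^{2q}<a(i)b(y)\leq4(2\kappa\eta)^{2q}.
\end{equation}
Since $(2\kappa)^{2q}>\varepsilon\geq n^{-2}$, we have $\kappa\geq1/(2n)$. If $i\in A_h$, then every $j\in A_h$ satisfies $a(j)>a(i)/2$, and \eqref{eq:fact} gives
$$z_j(y)^{2q}\geq a(j)b(y)-\varepsilon>\frac{a(i)b(y)}{4}>(\kappa\eta)^{2q}.$$
In other words, $y\in B_\kappa(A_h)$. By \eqref{eq:kappa} and Lemma \ref{Lem:Rect}, all such pairs together contribute at most
$$\sum_h\sum_\kappa4(2\kappa\eta)^{2q}\sum_{i\in A_h}\Vol\big(B_\kappa(A_h)\cap S(\xi_i,\eta)\big)\leq C\eta^{2q}(\ln n)^2\sum_h\sum_\kappa\kappa\leq C\eta^{2q}(\ln n)^3.$$
This proves \eqref{eq:oneterm}.

Finally, integrate the first inequality of \eqref{eq:fact} over $S(\xi_i,\eta)$ and sum over $i$. By \eqref{eq:slab} and \eqref{eq:oneterm},
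$$\frac{2n\eta^{2q+1}}{2q+1}\leq Cr\,\eta^{2q}(\ln n)^3.$$
Thus $r\geq cn\eta/(\ln n)^3=cn^{p/(p+2)}/(\ln n)^3$. This exceeds $1$ for large $n$, so it is a lower bound for $\xc(Q)$.
\end{proof}

Theorem \ref{Thm:High} disproves the conjecture of \cite{KSZ}.

\begin{corollary}\label{Cor:High}
For every $d\geq14$ and all large enough $N$, there is a $d$-dimensional polytope with $N$ vertices and extension complexity at least $cN^{3/5}/(\ln N)^3$, where $c>0$ is an absolute constant. For every $\gamma<1$, there is a dimension $d$ in which, for all large enough $N$, some polytope with $N$ vertices has extension complexity at least $N^\gamma$.
\end{corollary}

\begin{proof}
The function $\|\xi-\xi_i\|^2$ is an affine function of $\Phi(\xi)$, so each $X_i$ is a vertex of $\hat K_n$. A nonzero polynomial vanishes on a null set, so $\hat K_n$ is almost surely full-dimensional for $n>d$. The second statement follows from Theorem \ref{Thm:High} with $p/(p+2)>\gamma$, and the first one, for $d=14$, with $p=3$. To raise the dimension by one, take a pyramid whose apex lies above a point of the base. It has one more vertex and it projects onto the base.
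\end{proof}

Since Theorem \ref{Thm:High} allows small perturbations of the vertices, these lower bounds are not caused by exact coincidences. For instance, the polytopes in $\R^{14}$ can be taken simplicial.

\section{The cost of statistical accuracy}\label{Sec:Stat}

We return to the statistical question of the introduction. Let $K\subseteq B_d(0,1)$ be a convex body and let $\mu$ be a probability measure supported in $K$. The following is the assumption used in \cite{Brunel}.

\begin{assumption}\label{Assump}
The numbers $\alpha,L>0$ and $\varepsilon_0\in(0,1]$ are such that every cap $C_K(u,\varepsilon)$ with $0\leq\varepsilon\leq\varepsilon_0$ has $\mu$-measure at least $L\varepsilon^\alpha$.
\end{assumption}

Under Assumption \ref{Assump}, $\E[\dH(\hat K_n,K)]=O(((\ln n)/n)^{1/\alpha})$ by \cite[Corollary 1]{Brunel}. This rate is therefore always achieved with $n$ inequalities and, by Theorem \ref{Thm:Plane}, with $800\sqrt n$ inequalities in the plane. The next theorem shows that no exponent smaller than $1$ works for all $d$ and $\alpha$, even if $K$ is known.

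\begin{theorem}\label{Thm:Stat}
Let $\gamma\in(0,1)$. There are a dimension $d$, numbers $\alpha,L,\varepsilon_0$ and a pair $(\mu,K)$ satisfying Assumption \ref{Assump}, with $K\subseteq B_d(0,1)$, for which the following holds. For every $\Lambda>0$ and all large enough $n$, every polytope $Q$ with
$$\dH(Q,K)\leq\Lambda\Big(\frac{\ln n}{n}\Big)^{1/\alpha}$$
satisfies $\xc(Q)\geq n^\gamma$.
\end{theorem}

\begin{proof}
Choose $\beta\in(\gamma,1)$ and $\alpha\in(0,1/2]$ such that $\beta/(1+4\alpha)>\gamma$. By Theorem \ref{Thm:High}, there are $d_0$, $l_0$ and, for each integer $l\geq l_0$, a full-dimensional polytope $P_l\subseteq[0,1]^{d_0}$ with $2^l$ vertices such that
\begin{equation}\label{eq:Pl}
\xc(P)\geq2^{\beta l}\quad\text{for every polytope $P$ with }\dH(P,P_l)\leq4^{-l}.
\end{equation}
Let $d=d_0+2$ and $\delta_l=2^{-l(1+1/\alpha)}$, so that $\delta_{l+1}\leq\delta_l/8$. Define
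$$F_l=\delta_l\big(\{1\}\times\{1/l\}\times P_l\big)\subseteq B_d(0,\sqrt d\,\delta_l),\qquad K=\conv\Big(\{0\}\cup\bigcup_{l\geq l_0}F_l\Big).$$
Then $K$ is a convex body, and $K\subseteq B_d(0,1)$ if $l_0$ is taken large enough. Let $\mu$ give mass $m\delta_l^\alpha$ to each vertex of $F_l$. Since $\sum_l2^l\delta_l^\alpha=\sum_l2^{-\alpha l}$ is finite, we can choose $m$ so that $\mu$ is a probability measure.

We check Assumption \ref{Assump} with $\varepsilon_0=\delta_{l_0}$. Let $u$ be a unit vector and $0<\varepsilon\leq\varepsilon_0$. The maximum of $\langle u,\cdot\rangle$ on $K$ is achieved at $0$ or at a vertex of some $F_l$. If it is achieved at a vertex of $F_l$ with $\delta_l\geq\varepsilon/(2\sqrt d)$, the cap has mass at least $m(\varepsilon/(2\sqrt d))^\alpha$. Otherwise, it is achieved in $B_d(0,\varepsilon/2)$, so the cap contains $K\cap B_d(0,\varepsilon/2)$. In that case it contains $F_j$, where $j>l_0$ is the first index with $\delta_j<\varepsilon/(2\sqrt d)$, and $\delta_j\geq2^{-1-1/\alpha}\varepsilon/(2\sqrt d)$. In both cases, the mass is at least $L\varepsilon^\alpha$ with $L=m2^{-1-\alpha}(2\sqrt d)^{-\alpha}$.

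Next, we isolate $F_l$ by means of the $2$-Lipschitz affine function
$$g_l(x)=x_2-\frac{x_1}{l}-\frac{x_1-\delta_l}{2l^2}.$$
It vanishes on $F_l$, and $g_l(0)=\delta_l/(2l^2)$. On $F_j$ with $j<l$, it is at least $\delta_j/(2l^2)$. On $F_j$ with $j>l$, it is at least
$$-\frac{(j-l)\delta_j}{l^2}+\frac{\delta_l-\delta_j}{2l^2}\geq\Big(-\frac18+\frac7{16}\Big)\frac{\delta_l}{l^2}\geq\frac{\delta_l}{4l^2}.$$
Every point of $F_j$ is within distance $2\sqrt d\max(\delta_j,\delta_l)$ of $F_l$. Hence the inequality
\begin{equation}\label{eq:expose}
\rho(x,F_l)\leq8\sqrt d\,l^2g_l(x)
\end{equation}
holds at $0$ and on each $F_j$. By convexity of $\rho(\cdot,F_l)$, it holds on $K$.

Let $\varepsilon=\Lambda((\ln n)/n)^{1/\alpha}$, let $\dH(Q,K)\leq\varepsilon$, and let $l$ be the largest integer with $2^l\leq n^{1/(1+4\alpha)}$. Set $Q'=Q\cap\{g_l\leq2\varepsilon\}$. Every point of $F_l$ is within distance $\varepsilon$ of $Q'$. Conversely, every point of $Q'$ is within distance $\varepsilon$ of a point of $K$ at which $g_l\leq4\varepsilon$. By \eqref{eq:expose}, $\dH(Q',F_l)\leq33\sqrt d\,l^2\varepsilon$. Project $Q'$ onto the last $d_0$ coordinates and divide by $\delta_l$. The resulting polytope $P$ satisfies $\xc(P)\leq\xc(Q)+1$ and
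$$4^l\,\dH(P,P_l)\leq33\sqrt d\,l^2\,2^{l(1+3\alpha)/\alpha}\,\varepsilon\leq33\sqrt d\,\Lambda\,l^2(\ln n)^{1/\alpha}\,n^{-1/(1+4\alpha)}.$$
The right-hand side tends to zero. So for large $n$, \eqref{eq:Pl} gives
$$\xc(Q)\geq2^{\beta l}-1\geq\tfrac12\,n^{\beta/(1+4\alpha)}-1\geq n^\gamma.$$
\end{proof}

\end{document}
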